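# Sharp Thresholds for Graph Max Shift: Consistency With and Without Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Max Shift clusters a graph by repeatedly moving each vertex to its neighbour of highest degree, then merging end points that lie within $\tau$ hops. Arias-Castro, Coda and Qiao showed that, on a random geometric graph in $\mathbb R^d$ with $n$ vertices and a slowly vanishing radius $\varepsilon$, it recovers the basins of attraction of the sampling density. They left open whether their conditions on $\varepsilon$ have the optimal exponents. We find the exact conditions. Without merging, the output asymptotically refines the true partition for every $\varepsilon\to0$. For bounded $\tau$, the method is consistent for all Morse densities if and only if $n\varepsilon^{d+4}\to\infty$. For $d\ge2$ and any $\tau=o(1/\varepsilon)$, it is consistent for all Morse densities if and only if $n\varepsilon^{d+2}/\log n\to\infty$ and $n\varepsilon^{d+4}\tau^{2d}\log(2\tau)\to\infty$. The main step is to show that a spurious local maximum of the degree captures the paths heading towards it.

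## Introduction

In *modal clustering*, two points belong together when the gradient flow of the sampling density takes them to the same mode [8]. Most algorithms for this task estimate the density and climb the estimate, which requires coordinates or distances. Arias-Castro, Coda and Qiao [2] asked whether the same partition can be recovered from an unweighted neighbourhood graph alone. Their algorithm, *Graph Max Shift*, climbs the degree function of the graph, and optionally merges clusters whose end points are at most $\tau$ hops apart.

They proved two guarantees for $n$ points in $\mathbb R^d$ joined at radius $\varepsilon\to0$. If $n\varepsilon^{d+2}/\log n\to\infty$, the method without merging is *weakly consistent*: it asymptotically refines the true partition. If $n\varepsilon^{\max\{d+4,2d\}}/\log n\to\infty$, the method with merging is *consistent*: it recovers that partition. The optimality of both exponents was left open [2, Section 3.3].

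In this article, we settle both questions (Table 1). The first condition can be removed altogether. The second can be replaced by $n\varepsilon^{d+4}\to\infty$, with no merging at all, and no bounded amount of merging does better. Smaller radii become usable when $\tau$ grows, and the exact requirement is

$$
\text{(A)}\quad \frac{n\varepsilon^{d+2}}{\log n}\to\infty,\qquad\qquad \text{(B)}\quad n\varepsilon^{d+4}\,\tau^{2d}\log(2\tau)\to\infty .
$$

| Property, for all densities | Sufficient condition in [2] | Exact condition |
|---|---|---|
| Weak consistency, no merging | $n\varepsilon^{d+2}/\log n\to\infty$ | none |
| Consistency, bounded $\tau$ | $n\varepsilon^{\max\{d+4,2d\}}/\log n\to\infty$ | $n\varepsilon^{d+4}\to\infty$ |
| Consistency, $\tau=o(1/\varepsilon)$, $d\ge2$ | as above | (A) and (B) |

*Table 1: Conditions on $\varepsilon\to0$ for Graph Max Shift.*

Condition (B) has a geometric explanation. Near a mode the slope is small, and noise creates spurious local maxima of the degree. When $n\varepsilon^{d+4}\to0$, paths start to get stuck at these maxima in a thin shell around the mode. If the shell is $w$ hops thick, the maxima in it have density about $1/w$, so they are about $w^{1/d}$ hops apart. Condition (B) says that $\tau\gg w^{1/d}$.

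*Related work.* Hill-climbing on a neighbourhood graph goes back to [11], and is the first stage of the algorithm in [6]. The consistency of mean shift and of several variants is proved in [3, 4], through the convergence of a smooth density estimate and its derivatives. The degree is a discontinuous estimate, so those results do not apply to it, and [2] is the only analysis of Graph Max Shift that we know of. That analysis works at radii where, away from critical points, every step follows the gradient. We also have to treat radii at which many steps do not. The exponent $d+4$ is familiar from smooth kernel estimates, where, on the line, spurious modes appear at bandwidth $n^{-1/5}$ [12]. Those results count modes, whereas we need to know which ones the paths reach and how they are chained together.

*Overview of results.* We set up the model and some standard tools in Section 1. In Section 2, we prove weak consistency at every radius (Theorem 9). In Section 3, we estimate the density of spurious maxima (Lemma 10), and show that their most likely shape focuses incoming paths (Lemmas 11 and 12). In Section 4, we prove that (A) and (B) are sufficient (Theorem 15) and necessary (Theorems 16 and 17). The thresholds are collected in Corollary 18.

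## 1. Graph Max Shift

In this section, we define the algorithm and describe the degree function at the scale of one edge.

### 1.1 The algorithm and its flow

Throughout, $f$ is a compactly supported $C^2$ density on $\mathbb R^d$ whose critical points in $\{f>0\}$ are non-degenerate. We call such $f$ a *Morse density*. The *basin* of a mode is the set of points taken to it by the flow $\dot x=\nabla f(x)$. The basins are open, and they cover $\{f>0\}$ up to a null set, by the stable manifold theorem (see [4, Lemma 2.2]).

Let $X_1,\dots,X_n$ be independent with density $f$, and join two points if their distance is at most $\varepsilon=\varepsilon_n\to0$. Order the vertices by degree, breaking ties by index. Let $\Phi(u)$ be the highest vertex among $u$ and its neighbours. As observed in [2], this is a Morse flow in the sense of [14], so it partitions the vertices into trees rooted at its fixed points [14, Section 2.2]. We call the fixed points *sinks*. The *path* of $u$ is the sequence $u,\Phi(u),\Phi^2(u),\dots$, stopped at its sink.

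Given an integer $\tau=\tau_n\ge1$, two sinks are *linked* if they are joined by a chain of sinks with consecutive ones at most $\tau$ hops apart. Graph Max Shift puts two vertices in the same cluster when their sinks are linked. Distinct sinks are never adjacent, so $\tau=1$ means no merging. We always assume $\tau\varepsilon\to0$.

**Definition 1.** The method is *weakly consistent* for $f$ if the fraction of pairs that lie in different basins but in the same cluster tends to $0$ in probability. It is *consistent* for $f$ if, in addition, so does the fraction of pairs that lie in the same basin but in different clusters.

From now on we measure lengths in units of $\varepsilon$, so that edges have length at most $1$. Sets defined in the original units, such as basins, are tacitly dilated by $1/\varepsilon$. We write $B(x,r)$ for closed balls, and set

$$
N=n\varepsilon^d,\qquad \lambda=\sqrt{n\varepsilon^{d+2}},\qquad \kappa=\sqrt{n\varepsilon^{d+4}}=\lambda\varepsilon .
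$$

Note that $\lambda\ge1$ implies $N\ge n^{2/(d+2)}$ and $N\ge\kappa^{-2}$. The letters $c,C$ denote positive constants independent of $n$, and 'whp' means with probability tending to $1$. We pass to subsequences freely.

**Lemma 2.** *A set of diameter $r$ contains at most $C_d(1+r)^d$ vertices of any path.*

*Proof.* Let $x_0,x_1,\dots$ be the path. If $s\ge t+2$, then $x_s$ is higher than $x_{t+1}$, which is the highest vertex in $B(x_t,1)$. Hence $|x_s-x_t|>1$. A packing bound applies to the even and to the odd vertices. ∎

### 1.2 Reduction to a Poisson sample

By exchangeability, we may break ties by independent uniform marks. The expected fraction of wrong pairs is the probability that $(X_1,X_2)$ is wrong. We therefore fix two distinct *planted* points $X,X'$ in the original units, each in some basin and neither a mode. By dominated convergence, a positive result follows if every such pair is right whp. By Fatou's lemma, inconsistency follows if, along a subsequence, each pair in a set of positive measure is wrong with probability bounded away from $0$.

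We replace the other $n-2$ points by a Poisson process of intensity $nf$. To justify this, let $K\subset\{f>0\}$ be compact. Its mass $\mu$ is less than $1$. On a configuration with $M$ points in $K$, the likelihood ratio of the two models restricted to $K$ is

$$
\mathbb P\{\mathrm{Poi}(n(1-\mu))=n-2-M\}\big/\,\mathbb P\{\mathrm{Poi}(n)=n-2\}.
$$

By Stirling's formula, this is bounded above, and it is bounded below when $|M-n\mu|\le C\sqrt n$. So events determined inside $K$ have vanishing probability in one model if and only if they do in the other.

All our verdicts on $(X,X')$ are certified inside a fixed $K$. The certificate consists of the two paths, together with either a chain of sinks or a barrier free of sinks.

### 1.3 The local degree field

Let $q(x)$ be the number of points in $B(x,1)$, and $Q(x)$ the mean number of Poisson points there. With $v_d$ the volume of the unit ball, define for $x\in K$

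$$
\sigma(x)=\sqrt{Nf(\varepsilon x)},\qquad a(x)=v_d\lambda\frac{|\nabla f(\varepsilon x)|}{\sqrt{f(\varepsilon x)}},\qquad e(x)=\frac{\nabla f(\varepsilon x)}{|\nabla f(\varepsilon x)|}.
$$

At a critical point, $e(x)$ is arbitrary. The number $a(x)$ is the signal-to-noise ratio of one step. Differentiating $Q$ shows that, on any fixed ball $B(0,R)$,

$$
Y_x(z):=\frac{q(x+z)-Q(x)}{\sigma(x)}=a(x)\langle e(x),z\rangle+b_x(z)+W_x(z). \tag{1}
$$

Here $b_x$ is $C\kappa$-Lipschitz with $b_x(0)=0$, and $W_x(z)=(q-Q)(x+z)/\sigma(x)$.

The Gaussian counterpart of $W_x$ is $W(z)=\xi(\mathbf 1_{B(z,1)})$, where $\xi$ is white noise on $\mathbb R^d$. This field is continuous, stationary and isotropic, with covariance $\Gamma(z)=\mathrm{vol}(B(0,1)\cap B(z,1))$. We have $\Gamma(z)=\varphi(|z|)$, where $\varphi'(r)=-v_{d-1}(1-r^2/4)^{(d-1)/2}$ on $[0,2)$ and $\varphi=0$ beyond. Hence $\varphi$ is convex and non-increasing, and

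$$
\Gamma(z)\le\Gamma(0)-c|z|\qquad\text{for }|z|\le1. \tag{2}
$$

For $g\in L^2(\mathbb R^d)$, let $Sg(z)=\int_{B(z,1)}g$. We use three standard facts about $W$ as a random element of $C(B(0,R))$.

* **Continuity** [1]. For small $r$, we have $\sup_{|z-z'|\le r}|W(z)-W(z')|\le r^{1/3}$ except with probability $\exp(-cr^{-1/3})$. This follows from the Dudley and Borell inequalities.
* **Support** [5]. The support of $W$ is the closure of the range of $S$. This is the whole space: a measure annihilating the range has zero convolution with $\mathbf 1_{B(0,1)}$, whose Fourier transform is non-zero almost everywhere.
* **Large deviations** [5]. As $a\to\infty$, $W/a$ satisfies the large deviation principle with speed $a^2$ and good rate function $I(\psi)=\inf\{\|g\|^2/2: Sg=\psi\text{ on }B(0,R)\}$.

We say that the vertices are *$r$-dense* in a set if every ball of radius $r$ centred in it contains a vertex. The next lemma is proved in the Appendix.

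**Lemma 3.** *Fix $K$ and $R$, and let $N\to\infty$. There is $\gamma>0$ such that the following hold uniformly in $x\in K$.*

1. *$\mathbb P\{\sup_{B(0,R)}|W_x|>t\}\le Ce^{-ct^2}+e^{-N^\gamma}$. This remains true if a given Borel set is left out of the counts and of their means.*
2. *The vertices are $N^{-\gamma}$-dense in $B(x,R)$, except with probability $e^{-N^\gamma}$.*
3. *If $\kappa$ is bounded, there is a coupling with $\sup_{B(0,R)}|W_x-W|\le N^{-\gamma}$, except with probability $e^{-N^\gamma}$.*

Tile space by unit cubes, and fix a small $\chi>0$. Call the cube with centre $x$ *regular* if $\kappa\le\chi a(x)$, if $|W_x|\le\chi a(x)$ on $B(0,\sqrt d+2)$, and if the vertices are $\chi$-dense in $B(x,\sqrt d+2)$. A vertex $u$ in a regular cube has a neighbour within $2\chi$ of $u+e(x)$. So (1) gives $\langle e(x),\Phi(u)-u\rangle\ge1-C\chi$, and hence

$$
|\Phi(u)-u-e(u)|\le C\sqrt\chi . \tag{3}
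$$

In particular, a regular cube contains no sink. When $\kappa\le\chi a(x)$, Lemma 3 gives

$$
\mathbb P\{\text{the cube is irregular}\}\le Ce^{-ca(x)^2}+2e^{-N^\gamma}. \tag{4}
$$

### 1.4 Two percolation bounds

Both lemmas are instances of the Peierls argument [9]. By a *segment* we mean a run of consecutive vertices of some path.

**Lemma 4.** *Fix $R,\nu>0$. Suppose that each unit cube is declared bad by an event of probability at most $\beta$, determined by the points within distance $R$ of it. Let $\beta$ be small enough in terms of $d,R,\nu$. Then the probability that some segment with $L$ vertices starts in a given cube, and has at least $\nu L$ vertices in bad cubes, is at most $e^{-L}$.*

*Proof.* There are at most $5^{dL}$ possible sequences of cubes. By Lemma 2, such a segment visits at least $c\nu L$ bad cubes at mutual distances greater than $2R$. Their positions in the sequence can be chosen in at most $2^L$ ways, and their states are independent. The probability is thus at most $(2\cdot5^d\beta^{c\nu})^L$. ∎

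**Lemma 5.** *Let the sites of an $m\times m'$ rectangle in $\mathbb Z^2$ be independently open, each with probability at least $1-\beta$. If $\beta\to0$, $m'\to\infty$ and $m'\le m\le m'^2$, then two given sites are joined by an open path whp.*

*Proof.* Otherwise, by planar duality, they are separated by a self-avoiding path or circuit of closed sites, with diagonal steps allowed. If it has $j<m'/2$ sites, it lies within distance $Cj$ of one of the two given sites. The probability is at most $C\sum_{j\ge1}j^2(8\beta)^j+mm'\sum_{j\ge m'/2}(8\beta)^j\to0$. ∎

We will apply Lemma 5 to a planar array of congruent $d$-dimensional cubes, called *blocks*, with side between $\tau/(20d)$ and $\tau/(10d)$. The freedom in the side lets us centre two blocks at two given distant points. If the vertices are $\frac1{10}$-dense along the line segment between vertices $u$ and $u'$, then these are at most $2|u-u'|+1$ hops apart. In that case, for large $\tau$, sinks in equal or adjacent blocks are linked.

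## 2. Weak Consistency

In this section, we show that paths do not change basin. When $\lambda$ is large the drift confines them, and when $\lambda$ is bounded they stop almost at once.

### 2.1 Confinement

By the converse Lyapunov theorem [15], each basin carries a smooth function $V\ge0$ with compact sublevel sets, which vanishes only at the mode and satisfies $\langle\nabla V,\nabla f\rangle<0$ elsewhere.

**Lemma 6.** *Fix $0<b<b'$. If $\lambda\to\infty$, then whp no path goes from $\{V\le b\}$ to the complement of $\{V\le b'\}$. If (A) holds, then whp there is no sink in $\{b\le V\le b'\}$.*

*Proof.* On the shell $\{b\le V\le b'\}$ we have $a\ge c\lambda$. By (3), for small $\chi$, a step from a regular cube in the shell lowers $V$ by at least $c\varepsilon$. Any other step raises it by at most $C\varepsilon$. An outward crossing therefore contains a segment in the shell with $L\ge c/\varepsilon$ vertices, a fixed fraction of them in irregular cubes. By (4) and Lemma 4, this has probability at most $C\varepsilon^{-d}\sum_{L\ge c/\varepsilon}e^{-L}\to0$.

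Under (A), the shell meets $O(\varepsilon^{-d})=O(n)$ cubes, and by (4) all of them are regular whp. ∎

### 2.2 Stopping a path

Assume here that $N\to\infty$ and $\kappa$ is bounded. We stop the path of $X$ by placing extra points in a small ball. Fix a small $r_0=r_0(d)$. For $y\in r_0\mathbb Z^d\cap K$, let $D_y=B(y,r_0)$, and define two events.

* $E_y$: the path has a vertex in $B(y,2+r_0)$, and the first such vertex lies in $B(y,2-4r_0)$.
* $G_y$: the centred count of $B(z,1)\setminus D_y$ is at most $M_0\sigma(y)$ in absolute value for all $z\in B(y,4)$, and every ball of radius $r_0$ in $B(y,4)\setminus D_y$ contains a vertex.

Since $\Phi(u)$ depends only on the points in $B(u,2)$, both events are determined outside $D_y$. By Lemma 3, $G_y$ fails with arbitrarily small probability if the constant $M_0$ is large.

**Lemma 7.** *Every vertex of the path in $K$ is within distance $1$ of a grid point $y$ for which $E_y$ holds. Moreover, for every event $O$ determined outside $D_y$,*

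$$
\mathbb P\{O,\ \text{the path ends in }B(y,2)\}\ge ce^{-Ca(y)^2}\,\mathbb P(O\cap E_y\cap G_y).
$$

*Proof.* Let $u$ be a vertex of the path. By Lemma 2, boundedly many path vertices $u'$ lie in $B(u,4)$. Each annulus $\{y:2-4r_0<|y-u'|\le2+r_0\}$ contains $O(r_0^{1-d})$ grid points, while $B(u,1)$ contains at least $cr_0^{-d}$. So some grid point $y\in B(u,1)$ avoids all the annuli, and $E_y$ holds for it.

Now let $M=C(1+M_0+a(y))$, with $C$ large. Since $M=o(\sigma(y))$, the count of $D_y$ exceeds its mean by $M\sigma(y)$ with probability at least $ce^{-CM^2}$. This is independent of $O\cap E_y\cap G_y$. Suppose that all these events occur. By (1), every vertex in $B(y,1-r_0)$ then has larger degree than every vertex in $B(y,4)\setminus B(y,1+r_0)$.

The first path vertex in $B(y,2+r_0)$ is within $2-4r_0$ of $y$. By $G_y$, it is equal or adjacent to a vertex in $B(y,1-r_0)$. Degrees do not decrease along the path, so the path enters $B(y,1+r_0)$ and stays there. ∎

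**Lemma 8.** *If $B(X,L+1)\subset K$ and $a\le\bar a$ on this ball, the path of $X$ has more than $L$ vertices with probability at most $Ce^{C\bar a^2}/L+e^{-L}$.*

*Proof.* The path ends in boundedly many of the balls $B(y,2)$. By Lemma 7, the expected number of grid points $y\in B(X,L+1)$ satisfying $E_y\cap G_y$ is thus at most $Ce^{C\bar a^2}$.

Call a cube bad if $G_y$ fails for some such $y$ within distance $1$ of it. Take $M_0$ so large that Lemma 4 applies with $\nu=1/2$. Outside an event of probability $e^{-L}$, a path with more than $L$ vertices has half of its first $L$ in good cubes. By Lemmas 2 and 7, these give at least $cL$ grid points satisfying $E_y\cap G_y$. Markov's inequality finishes the proof. ∎

### 2.3 A weak consistency theorem for all radii

**Theorem 9.** *For every $d\ge1$, every Morse density and every sequence $\varepsilon\to0$, Graph Max Shift without merging is weakly consistent.*

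*Proof.* It suffices to show that, whp, the path of a planted point ends in its own basin. If $\lambda\to\infty$, this follows from Lemma 6. If $\lambda$ is bounded and $N\to\infty$, Lemma 8 shows that the path has at most $\varepsilon^{-1/2}$ vertices whp. It then travels $o(1)$ in the original units, and the basin is open.

Finally, let $N$ be bounded, and use the original sample. Whp all degrees are at most $\Delta=C\log n$. Given the graph, the probability that some simple graph path with $j$ vertices has increasing marks is at most $n\Delta^j/j!$. This tends to $0$ for $j=\lceil C'\log n\rceil$ with $C'$ large. Marks increase along a path while the degree is constant, so all paths have $O(\log^2n)$ vertices. As $\varepsilon\le Cn^{-1/d}$, they again travel $o(1)$. ∎

## 3. Spurious Sinks

In this section, we study the sinks created by noise. Fix $\delta\in(0,\frac14]$. Let $T_x$ be the event that $B(x,\delta)$ contains a sink, and let $p(x)=\mathbb P(T_x)$. This event is determined by the points in $B(x,3)$. We assume that, for a fixed constant $A$,

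$$
N\to\infty,\qquad\kappa\to0,\qquad a(x)^2\le A\log\min\{N,1/\kappa\}. \tag{5}
$$

All estimates are uniform over such $x\in K$. In the proofs we move $x$ to the origin, rotate so that $e(x)=e=(1,0,\dots,0)$, and write $a=a(x)$.

### 3.1 The density of sinks

We need to compare $p$ at different places up to constant factors. Logarithmic asymptotics are too coarse for this, so we use log-concavity.

**Lemma 10.** *There is a log-concave function $\pi=\pi_n$ on $[0,\infty)$ such that $c\,\pi(a(x))\le p(x)\le C\pi(a(x))$ under (5), and*

$$
ce^{-Ca^2}\le\pi(a)\le Ce^{-ca^2}. \tag{6}
$$

*For $a\ge C$, the one-sided derivatives of $\log\pi$ lie between $-Ca$ and $-ca$.*

*Proof.* (**A lattice model**) Let $\zeta=N^{-\gamma}$ and $\Lambda=\zeta\mathbb Z^d$. For $v\in\Lambda$ and $t\in\mathbb R$, let $J_v(a,t)$ be the event

$$
az_1+W(z)\le av_1+W(v)-t|z-v|\qquad\text{for all }z\in\Lambda\cap B(v,1).
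$$

Its probability does not depend on $v$. Call it $\zeta^d\pi(a,t)$, and put $\pi(a)=\pi(a,0)$. The constraints are jointly linear in $(a,t,W)$. By Prékopa's theorem that marginals of log-concave functions are log-concave [13], $\pi(a,t)$ is log-concave in $(a,t)$.

For $t\ge0$, the events $J_v(a,t)$ with $|v|\le\frac12$ are almost surely disjoint. Each forces $\sup_{B(0,2)}|W|\ge a/4$. This gives the upper bound in (6).

For the lower bound, note that $W$ is uniformly close to $\Gamma$ on $B(0,2)$ with positive probability. In that case, the highest lattice point $v$ of $B(0,2)$ has $|v|\le\frac12$ and $W(v)\le C$. By stationarity, $\mathbb P\{J_0(0,0),\,W(0)\le C\}\ge c\zeta^d$.

By (2), adding $s\Gamma$ to $W$, with $s=C(a+1)$, maps $J_0(0,0)$ into $J_0(a,1)$. The Cameron–Martin formula [5] reads

$$
\mathbb P\{W\in J+s\Gamma\}=\mathbb E\big[\mathbf 1_J(W)\,e^{-sW(0)-s^2\Gamma(0)/2}\big].
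$$

Hence $\pi(a,0)\ge\pi(a,1)\ge ce^{-Ca^2}$, which proves (6). The derivative bounds follow by comparison with the chords of $\log\pi$ over $[0,a]$ and $[a,2a]$. Concavity in $t$ also gives

$$
|\log\pi(a,t)-\log\pi(a)|\le C|t|(1+a^2)\qquad\text{for }|t|\le1. \tag{7}
$$

(**Comparison with the graph**) Let $F(z)=az_1+b_x(z)+W(z)$ and $r=\zeta^{1/6}$. By Lemma 3, the continuity of $W$ and (5), the following hold on $B(0,3)$ outside an event of probability $e^{-N^c}$:

* the vertices are $\zeta$-dense, and $|Y_x-F|\le\zeta$;
* $F$ varies by $O(\zeta^{1/3})$ over distances $O(\zeta)$, and by $O(\zeta^{1/18})$ over distances $r$.

Put $t_n=\zeta^{1/20}+C\kappa$, where $C\kappa$ bounds the Lipschitz constant of $b_x$. We claim that, off the exceptional event,

$$
\bigcup_{|v|\le\delta/2}J_v(a,t_n)\ \subset\ T_x\ \subset\bigcup_{|v|\le2\delta}J_v(a,-t_n). \tag{8}
$$

Suppose that $J_v(a,t_n)$ holds. Then $F(z)-F(v)$ is at most $-\zeta^{1/20}|z-v|+C\zeta^{1/3}$ for $|z-v|\le1$. It is at most $-\zeta^{1/20}+C\zeta^{1/18}$ for $1\le|z-v|\le1+r$. A vertex within $\zeta$ of $v$ has $Y_x\ge F(v)-C\zeta^{1/3}$. Since $\zeta^{1/20}r\gg\zeta^{1/3}$, the highest vertex in $B(v,1+r)$ lies in $B(v,r)$. It is therefore a sink.

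Conversely, let $u\in B(0,\delta)$ be a sink. Then $F-F(u)$ is at most $C\zeta^{1/3}$ on $B(u,1)$, and at most $C\zeta^{1/18}$ on $B(u,1+r)$. As in Ekeland's principle [7], let $v$ maximise $F(z)-\zeta^{1/20}|z-u|$ over $\Lambda\cap B(u,1+r)$. Comparison with the lattice point nearest to $u$ gives $|v-u|\le r$. Thus $B(v,1)\subset B(u,1+r)$, and the triangle inequality gives $J_v(a,-t_n)$. This proves (8).

By (5), $t_n(1+a^2)\to0$ and $e^{-N^c}=o(\pi(a))$. The lemma follows from (7) and (8), using disjointness on the left and a union bound on the right. ∎

### 3.2 The shape of a sink

The noise that creates a sink also distorts the degrees around it, and might steer paths away. We show that the least costly distortion does not. Let $g_y=\mathbf 1_{B(0,1)}-\mathbf 1_{B(y,1)}$. The function $z_1+Sg(z)$ attains its maximum over $B(0,1)$ at the origin exactly when $g$ belongs to

$$
\mathcal C=\{g\in L^2:\langle g,g_y\rangle\ge y_1\text{ for all }|y|\le1\}.
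$$

This set is closed and convex, and it is non-empty by (2). Let $g_*$ be its element of least norm, and put $\psi_*=Sg_*$.

**Lemma 11.** *For all $s\ge0$ and $|z|\ge s$, we have $\psi_*(z)\le\psi_*(-se)$.*

*Proof.* Let $g$ have least norm subject only to the constraints with $y_1\ge0$. Let $g'$ be its projection onto the closed convex cone generated by the corresponding $g_y$. Then $\langle g-g',g_y\rangle\le0$ and $\|g'\|\le\|g\|$. So $g'$ is feasible, and $g=g'$.

By uniqueness, $g$ is invariant under the map $y\mapsto\bar y=(y_1,-y_2,\dots,-y_d)$. Hence it is an $L^2$ limit of non-negative combinations of the functions $g_y+g_{\bar y}$ with $y_1\ge0$. For each of these,

$$
S(g_y+g_{\bar y})(z)=2\varphi(|z|)-\varphi(|z-y|)-\varphi(|z-\bar y|).
$$

Put $\varrho(s)=|se+y|$. The average of $|z-y|^2$ and $|z-\bar y|^2$ is $|z|^2+|y|^2-2z_1y_1\le\varrho(|z|)^2$. The function $t\mapsto\varphi(\sqrt t)$ is convex and non-increasing, so

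$$
S(g_y+g_{\bar y})(z)\le2\varphi(|z|)-2\varphi(\varrho(|z|)),
$$

with equality when $z=-|z|e$.

Since $y_1\ge0$, the function $\varrho$ is non-decreasing and $1$-Lipschitz, with $\varrho(s)\ge s$. By the convexity of $\varphi$, the difference $\varphi(s)-\varphi(\varrho(s))$ is then non-increasing. This proves the stated inequality for $S(g_y+g_{\bar y})$, and hence for $Sg$.

The case $s=0$ gives $\langle g,g_y\rangle\ge0$ for all $y$. Thus $g$ also satisfies the constraints with $y_1<0$, and $g=g_*$. ∎

### 3.3 Sinks capture paths

**Lemma 12.** *Fix $R_0\in\{\frac32,\frac52,\dots\}$, and let $\delta$ be small enough. Assume (5) and $a(x)\to\infty$. There is an event $T_x^*\subset T_x$, determined in $B(x,R_0+3)$, such that $\mathbb P(T_x\setminus T_x^*)=o(p(x))$. On $T_x^*$, every path that visits $B(x-R_0e(x),\delta)$ ends in $B(x,\delta)$.*

*Proof.* Let $m(z)=z_1+\psi_*(z)$ and $R=R_0+2$. For a small $\delta_1>0$, let $T_x^*$ be the event that $T_x$ holds, and that on $B(0,R)$ we have $|Y_x/a-m|\le\delta_1$ and the vertices are $\delta_1$-dense. We take $\delta\le\delta_1$.

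(**Capture**) By Lemma 11, for each $s\ge0$, the only maximiser of $m$ on $B(-(s+1)e,1)$ is $-se$. By compactness, near-maximisers of $m$ on nearby balls are near $-se$. Apply this for $s=R_0-1,\dots,\frac12$. If $\delta_1$ is small, then on $T_x^*$ a path from $B(-R_0e,\delta_1)$ reaches a vertex $u'$ within $\frac1{100}$ of $-e/2$.

Let $u\in B(0,\delta)$ be a sink. It is adjacent to $u'$, and it is the highest vertex in $B(u,1)$. Every $z\in B(u',1)\setminus B(u,1)$ has $z_1\le-\frac18$, so $m(z)\le m(0)-\frac18$ by Lemma 11. Hence $\Phi(u')=u$.

(**Probability**) For $\beta\ge0$, let $\mathcal F_\beta$ be the set of $\psi\in C(B(0,R))$ for which some $|u|\le\delta$ satisfies

$$
z_1+\psi(z)\le u_1+\psi(u)+\beta\qquad\text{for all }z\in B(u,1).
$$

These sets are closed, and they decrease to $\mathcal F_0$ as $\beta\downarrow0$. The minimum of $I$ on $\mathcal F_0$ is $I_*=\|g_*\|^2/2$. It is attained only at the translates $\psi_*(\cdot-u)$ with $|u|\le\delta$. Choose $\delta$ so that these translates are within $\delta_1/4$ of $\psi_*$. Since $I$ is a good rate function, for some $\beta>0$ its infimum over

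$$
\mathcal F_\beta\cap\{\psi:\|\psi-\psi_*\|_\infty\ge\delta_1/2\}
$$

exceeds $I_*$. By (1), Lemma 3 and the continuity of $W$, the event $T_x\setminus T_x^*$ puts $W/a$ in this set, outside an event of probability $e^{-N^c}$. Therefore $\mathbb P(T_x\setminus T_x^*)\le e^{-(I_*+c)a^2}$.

On the other hand, fix any $\beta>0$. By (2), for small $r\le\delta$, the function $m+\beta\Gamma$ is strictly larger at $0$ than anywhere on $\{r\le|z|\le1+r\}$. So $T_x$ holds whenever $W/a$ is close enough to $\psi_*+\beta\Gamma$, again up to an event of probability $e^{-N^c}$. The large deviation lower bound, followed by $\beta\downarrow0$, gives $p(x)\ge e^{-(I_*+o(1))a^2}$. ∎

## 4. The Consistency Threshold

In this section, we locate the end of a typical path, and then decide whether it is linked to the ends of the other paths in its basin.

### 4.1 Paths near a mode

Assume (A). Place a mode at the origin, and let $H=-\nabla^2f(0)$. Let $\Omega=B(0,\rho/\varepsilon)$, with $\rho$ small and fixed. By Lemma 6, whp the path of a planted point in this basin enters a smaller neighbourhood $\Omega'=\{V\le b\}$, and stays in $\Omega$ from then on. Only this part of the path matters below. Since $N\ge n^{2/(d+2)}$, whp the vertices are $\frac1{10}$-dense in $\Omega$.

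On $\Omega$, the direction $e(x)$ is as close as we like to $-Hx/|Hx|$ when $\rho$ is small. It varies by $O(1/|x|)$ over bounded distances. From

$$
\nabla a=v_d\kappa\left(f^{-1/2}\,\nabla^2f\,e-\tfrac12f^{-3/2}|\nabla f|^2e\right)
$$

we obtain, on $\Omega\setminus\{0\}$,

$$
a(x)\asymp\kappa|x|,\qquad|\nabla a|\le C\kappa,\qquad\langle\nabla a,x/|x|\rangle\ge c\kappa,\qquad\langle\nabla a,e\rangle\le-c\kappa. \tag{9}
$$

By (3), a step from a regular cube lowers $a$ by at least $c\kappa$. By (4), for all $r$ larger than a constant,

$$
\mathbb P\{\text{an irregular cube meets }\Omega\setminus B(0,r)\}\le C\sum_{x\in\mathbb Z^d,\ |x|\ge r/2}e^{-c\kappa^2|x|^2}+o(1). \tag{10}
$$

For the rest of this subsection let $\kappa\to0$, and set

$$
\ell=\log(1/\kappa),\qquad k=\frac{\sqrt\ell}{\kappa},\qquad w=\frac1{\kappa\sqrt\ell}.
$$

Condition (A) gives $\varepsilon k\to0$, and (5) holds wherever $a=O(\sqrt\ell)$.

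Here (B) is equivalent to $\tau^d/w\to\infty$. Indeed, $(\tau^d/w)^2=\kappa^2\tau^{2d}\ell$, and $\log(2\tau)\asymp\ell$ when $\kappa^{-1/2}\le\tau^d\le\kappa^{-2}$. Below that range both conditions fail, and above it both hold.

Choose $a_0=c_0\sqrt\ell$, with $c_0$ so small that $\pi\ge w^{-1/2}$ on $[0,3a_0]$. For fixed $\theta\in(0,1)$, define $a_\theta$ by $\pi(a_\theta)=\theta/w$. Then $3a_0<a_\theta\le C\sqrt\ell$ for large $n$. A *slab of width $Mw$* is a set of the form $\Omega\cap\{\alpha\le a\le\alpha+M\kappa w\}$. We use the slabs

$$
\mathcal L_j=\Omega\cap\{a_\theta+j\kappa w\le a\le a_\theta+(j+1)\kappa w\},\qquad j\ge0.
$$

Since $\kappa w=\ell^{-1/2}$, Lemma 10 gives, for fixed $M$ and wherever $a=O(\sqrt\ell)$,

$$
p\le\frac{C\theta}{w}e^{-cj}\ \text{ on }\mathcal L_j,\qquad
p\le\frac{C\theta}w\ \text{ if }a\ge a_\theta-M\kappa w,\qquad
p\ge\frac{c\theta}w\ \text{ if }a\le a_\theta+M\kappa w. \tag{11}
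$$

Here and below, the constants do not depend on $\theta$.

**Lemma 13.** *Fix $\nu>0$. Whp the following hold.*

1. *All sinks in $\Omega$ lie in $B(0,Ck)$.*
2. *Every segment in $\Omega\cap\{a\ge a_0\}$ with $L\ge w$ vertices has at most $\nu L$ of them in irregular cubes.*
3. *A path in $\Omega$ that enters $\{a<a_0\}$ ends in $\{a\le2a_0\}$. Before entering that set, it has at most $C(1+M)w$ vertices in any slab of width $Mw$.*

*Proof.* By (10), whp all irregular cubes in $\Omega$ lie in $B(0,Ck)$. This gives (1). A segment violating (2) must then start in $B(0,Ck+L)$. By (4) and Lemma 4, such a segment exists with probability at most $C\sum_{L\ge w}(k+L)^de^{-L}\to0$.

For small $\nu$, part (2) shows that each segment of the kind considered there lowers $a$ by at least $c\kappa L$. This bounds the time between the first and last visits to a slab. It also rules out a climb from $a_0$ to $2a_0$, which needs at least $ck\ge w$ steps. ∎

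Fix a half-integer $R_0$ so large that, by (9), $a<a(u)$ on $B(u+R_0e(u),7)$ for all $u\in\mathcal L_0$. Take $\delta$ from Lemma 12, and a lattice $\mathbb G$ that has a point within $\delta/2$ of every point of space. For $x\in\mathbb G\cap\Omega$, say that the path of $X$ *ends at* $x$ if its sink lies in $B(x,\delta)$.

**Lemma 14.** *For small fixed $\theta$, the path of $X$ satisfies the following.*

1. *It ends at some $x$ with $a(x)\ge a_\theta$ with probability at most $C\theta+o(1)$.*
2. *It ends at some $x\in\mathcal L_0$ with probability at least $c\theta$, for large $n$.*
3. *Suppose $\tau^d=O(w)$. The probability that it ends at some $x\in\mathcal L_0$, and that $B(x,\tau+8)\setminus B(x,8)$ contains a sink, is at most $C\theta^2+o(1)$.*

*Proof.* (1) For $x\in\mathbb G\cap\mathcal L_j$, let $U_x$ be the event that the path enters $B(x,6)$, having had by then at most $C_1w$ vertices within distance $6$ of $\mathcal L_j$. This event is determined outside $B(x,3)$, so it is independent of $T_x$. By construction, at most $Cw$ of the events $U_x$ with $x\in\mathcal L_j$ occur together.

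Take $C_1$ large. On the event of Lemma 13, ending at $x$ implies $U_x\cap T_x$ and $|x|\le Ck$. By (11), the probability in question is at most $o(1)+\sum_jCw\cdot C\theta e^{-cj}/w$.

(2) For $x\in\mathbb G\cap\mathcal L_0$, let $A_x$ be the event that the path visits $B(x-R_0e(x),\delta)$ without having visited $B(x,6)$. Let $O_x$ be the event that the conditional probability of $T_x^*$, given the points outside $B(x,3)$, is at least $p(x)/2$. Both are determined outside $B(x,3)$. The conditional probability of $T_x$ is $p(x)$, so Lemma 12 and Markov's inequality give $\mathbb P(O_x)\to1$ uniformly. Lemma 12 also gives

$$
\mathbb P\{\text{the path ends at }x\}\ge\tfrac12\,p(x)\,\mathbb P(A_x\cap O_x). \tag{12}
$$

By part (1), with probability at least $\frac34$ the path descends to $\{a\le a_\theta+C\kappa\}$. Each step changes $a$ by at most $C\kappa$. So the path has at least $cw$ vertices $u$ in the middle third of $\mathcal L_0$ at which $a$ reaches a new minimum. For each of them, $A_x$ holds at the lattice point $x$ nearest to $u+R_0e(u)$, by the choice of $R_0$. By Lemma 2, each $x$ arises boundedly often.

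By Lemma 13, whp these vertices lie in a segment with between $cw$ and $Cw$ vertices. Call a cube bad if $O_x$ fails for some $x\in\mathbb G\cap\mathcal L_0$ within $R_0+1$ of it. This is a local event of vanishing probability. Apply Lemma 4 with small $\nu$, and take a union bound over $O(k^d)$ starting cubes. Whp at most half of our vertices lie in bad cubes.

Hence $\sum_x\mathbb P(A_x\cap O_x)\ge cw$. The path ends at boundedly many $x$, so summing (12) and using (11) proves (2).

(3) As $\tau=O(w)$, the $(\tau+9)$-neighbourhood of $\mathcal L_0$ lies in a slab of width $O(w)$ on which $p\le C\theta/w$. Define the events $U_x$ using this slab. Up to probability $o(1)$, the event in (3) implies $U_x\cap T_x\cap T_y$ for some lattice points $x,y$ in the slab with $7<|x-y|\le\tau+9$. There are two cases.

Suppose first that the path does not visit $B(y,6)$ before it enters $B(x,6)$. This event, intersected with $U_x$, is determined outside $B(x,3)\cup B(y,3)$. Its total contribution is at most

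$$
\sum_x\mathbb P(U_x)\,p(x)\sum_yp(y)\le C\theta\cdot\tau^d\theta/w\le C\theta^2 .
$$

Suppose instead that it visits $B(y,6)$ first. Then $U_y$ holds, and all the conditions other than $T_x$ are determined outside $B(x,3)$. Factor out $p(x)$, and sum over $x$ using $\sum_x\mathbf 1_{U_x}\le Cw$. The contribution is at most

$$
C\theta\sum_y\mathbb P(U_y\cap T_y)=C\theta\sum_y\mathbb P(U_y)\,p(y)\le C\theta^2 .\qquad∎
$$

### 4.2 A consistency theorem

**Theorem 15.** *Graph Max Shift is consistent for every Morse density if $n\varepsilon^{d+4}\to\infty$, or if $d\ge2$ and both (A) and (B) hold.*

*Proof.* Condition (A) holds in either case. By Lemma 6, whp the path of a planted point ends near its own mode, inside a shell free of sinks. Since $\tau\varepsilon\to0$, no chain of sinks crosses that shell. So points in different basins are separated.

Now let $X$ and $X'$ lie in the same basin. There are three cases.

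(**$\kappa\to\infty$**) By (10), whp all sinks in $\Omega$ lie in a fixed ball $B(0,R)$. By Taylor's theorem and Lemma 3, $Y_0(z)/\kappa$ converges in probability, uniformly on $B(0,R+1)$, to a negative multiple of $\langle z,Hz\rangle$. So whp every vertex $z$ with $\frac12\le|z|\le R$ has a higher neighbour near $z-z/(4|z|)$. All sinks in $\Omega$ then lie in $B(0,\frac12)$. As distinct sinks are not adjacent, there is only one.

(**$\kappa\asymp1$**) Here (B) gives $\tau\to\infty$. By (10), whp all sinks in $\Omega$ lie in $B(0,\tau/10)$, and so they are linked.

(**$\kappa\to0$**) Here $\tau^d/w\to\infty$. Reducing $\tau$ only removes links, so we may also assume $\tau^d\le w\sqrt\ell$.

Consider the core $\mathcal D=\Omega\cap\{a\le2a_0\}$. A ball of radius $\tau/40$ centred in $\mathcal D$ contains $c\tau^d$ disjoint balls $B(x,3)$, each with $p(x)\ge cw^{-1/2}$. It is therefore free of sinks with probability at most $e^{-c\sqrt w}$. By a union bound over $O(k^d)$ centres, whp every ball of radius $\tau/20$ centred in $\mathcal D$ contains a sink. By (9), $\mathcal D$ is star-shaped, so all its sinks are linked.

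It remains to link the sink $u$ of $X$ to the core. Reveal the path step by step, exposing only the balls of radius $2$ around its vertices. Given this history, the points outside those balls still form a Poisson process. By Lemmas 13 and 14(1), with probability at least $1-C\theta-o(1)$, either $u\in\mathcal D$ or the history has the following two properties:

* $2a_0<a(u)\le a_\theta+C\kappa$;
* the path has $O(w)$ vertices in every slab of width $O(w)$.

Condition on a history of the second kind. Let $u'$ be the point of $[0,u]$ with $a(u')=a_0$. Lay a planar array of blocks from $u$ to $u'$, of total width about $w$. It is $m'\asymp w/\tau\ge w^{1/3}$ blocks wide and $O(\ell m')$ blocks long. By (9) and (11), $p\ge c\theta/w$ throughout the array.

Each block contains $c\tau^d$ disjoint balls $B(x,3)$. Only $O(w)=o(\tau^d)$ of them meet the exposed region. Call the block open if $T_x$ holds for one of the others. The blocks are conditionally independent, and each is open with probability at least $1-\exp(-c\theta\tau^d/w)\to1$. By Lemma 5, whp $u$ is linked to a sink in the block at $u'$, which lies in $\mathcal D$.

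The same argument applies to $X'$. The pair is thus split with probability at most $C\theta+o(1)$, and $\theta$ is arbitrary. ∎

### 4.3 Two inconsistency theorems

Call a mode *simple* if the smallest eigenvalue of $H$ has multiplicity one. This holds generically, and always when $d=1$. It ensures that paths reach the mode from two opposite sides.

**Theorem 16.** *Suppose that $f$ has a simple mode. If, along a subsequence, (A) holds and $n\varepsilon^{d+4}\tau^{2d}\log(2\tau)$ is bounded, then Graph Max Shift is not consistent for $f$.*

*Proof.* Write $z=(z_1,z_\perp)$, where the first axis is the eigendirection of the smallest eigenvalue $h_1$. Plant $X$ and $X'$ in $\Omega'$, in the cones $\{z_1>|z_\perp|\}$ and $\{-z_1>|z_\perp|\}$ respectively. They lie in the same basin, and we show that they are split with probability bounded away from $0$.

For $d\ge2$, let $h_2>h_1$ be the next eigenvalue. On the wedge $\{|z|/2\le z_1\le|z_\perp|\}$, the derivative of $\Psi(z)=|z_\perp|-z_1$ along $-Hz$ is at most $-(h_2-h_1)|z|/2$. So, for small $\rho$ and $\chi$, a step from a regular cube in the wedge lowers $\Psi$ by at least $c$. Any step raises it by at most $2$. For $d=1$ there is no wedge, and a path can change sides only next to the origin.

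(**$\kappa\to0$**) Here $\tau^d=O(w)$. Suppose that the path of $X$ leaves $\{z_1\ge|z|/2\}$ before entering $\{a<a_0\}$. Then it raises $\Psi$ by at least $ck$ along a segment in the wedge. Lemma 13(2) excludes this whp. The same holds for $X'$ on the opposite side. By Lemma 13(3), the path of $X'$ therefore ends in $\{z_1\le-|z|/2\}$ or in $\{a\le2a_0\}$.

By Lemma 14, with probability at least $c\theta-C\theta^2-o(1)$, the path of $X$ ends at some $x\in\mathcal L_0$ with no sink in $B(x,\tau+8)\setminus B(x,8)$. Its sink is then linked only to sinks in $B(x,8)$. By the previous paragraph, the sink of $X'$ is not among them. A small fixed $\theta$ gives the claim.

(**$\kappa\asymp1$**) Here $\tau$ is bounded. By (10), choose $R_1$ large so that, with probability at least $0.9$, all cubes meeting $\Omega\setminus B(0,R_1)$ are regular. On this event:

* all sinks in $\Omega$ lie in $B(0,R_1)$;
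* each path stays in its cone $\{\pm z_1\ge|z|/2\}$ until it enters that ball;
* afterwards, $a$ never exceeds its maximum on $B(0,R_1+1)$, so the path stays in $B(0,CR_1)$.

Fix $R_2>CR_1+\tau+10$. The path of $X$ has a vertex $u$ with $R_2\le|u|\le R_2+1$, and the path of $X'$ avoids $B(u,4)$.

For $y\in r_0\mathbb Z^d$, let $O'_y$ be the event that the path of $X'$ avoids $B(y,3)$, and that $B(y,\tau+3)\setminus B(y,3)$ contains no sink. It is determined outside $D_y$. If $M_0$ is large, the first part of Lemma 7 shows that, with probability at least $\frac12$, the event $O'_y\cap E_y\cap G_y$ holds for some $y\in B(0,R_2+2)$.

There are boundedly many such $y$, and $a(y)$ is bounded. By the second part of Lemma 7, with probability at least $c$, there is a $y$ for which $O'_y$ holds and the path of $X$ ends in $B(y,2)$. On this event the pair is split. ∎

**Theorem 17.** *Suppose that $n\varepsilon^{d+2}/\log n$ is bounded along a subsequence. Then Graph Max Shift is not consistent for $f$ in each of the following situations:*

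1. *$\tau$ is bounded;*
2. *$d\ge2$, and the closures of two basins meet at a point where $f>0$.*

*Proof.* If $N$ is bounded, a planted point is isolated with probability bounded away from $0$, and it then forms its own cluster. So let $N\to\infty$. We have $\lambda^2\le C\log n$, and hence $\varepsilon,\kappa\le n^{-c}$.

In situation (1), let $s$ be any mode. In situation (2), let $s$ be a critical point with $f(s)>0$ in the closure of both basins. It exists because the intersection of the closures is closed and invariant under the gradient flow.

Let $\mathcal U$ be the open ball of small radius $\rho$ about $s$, in the original units. On it, $a\le C\rho\lambda$. By Lemma 8, whp the paths of planted points in $\mathcal U$ have at most $\varepsilon^{-1/2}$ vertices. After passing to a subsequence, one of three cases holds.

(**$\lambda$ and $\tau$ bounded**) Take $X,X'\in\mathcal U$ in the same basin. By Lemma 3 and the full support of $W$, with probability at least $c$, the field $Y_X$ is within $\frac1{100}$ of $-|z|$ on $B(0,\tau+3)$, and the vertices are $\frac1{100}$-dense in $B(X,\tau+3)$. The path of $X$ then ends in $B(X,\frac12)$, and $B(X,\tau+2)$ contains no other sink. The path of $X'$ ends near $X'$, so the pair is split.

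(**$\lambda\to\infty$ and $\log\tau=o(\lambda^2)$**) Take $X,X'\in\mathcal U$ in the same basin. On a small fixed neighbourhood of $X$, away from $X'$, we have $a\ge c\lambda$. Tile it by cubes of side $\tau+3$. By (4), each contains a sink with probability at most some $\beta\to0$, and these events are independent for non-adjacent cubes.

A chain linking the two sinks would give a self-avoiding sequence of $L\ge c/(\tau\varepsilon)\ge\varepsilon^{-1/2}$ adjacent cubes, all containing sinks. This has probability at most $C\varepsilon^{-d}(3^d\beta^c)^L\to0$. So the pair is split whp.

(**$\tau\to\infty$ and $\lambda^2=O(\log\tau)$**) This occurs only in situation (2). Take $X,X'\in\mathcal U$ in different basins. We show that they are merged whp.

We may replace $\tau$ by $\min\{\tau,\lfloor N\rfloor\}$. This only removes links, and it preserves the case, since $N\ge n^{2/(d+2)}$ when $\lambda\ge1$. Condition (5) now holds on $\mathcal U$. For small $\rho$, Lemma 10 gives $p\ge c\tau^{-1/4}$ on $\mathcal U$, and Lemma 8 shows that whp both paths have at most $\sqrt\tau$ vertices.

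Lay a planar array of blocks in $\mathcal U$, with both sides of order $1/\varepsilon$, and with $X$ and $X'$ at block centres. Call a block open if $T_x$ holds for some ball $B(x,3)$ inside it, and its own vertices are $\frac1{10}$-dense in it. The blocks are independent. Each is closed with probability at most $\exp(-c\tau^{d-1/4})+C\tau^de^{-cN}\to0$. Each path ends in its starting block, so Lemma 5 links the two sinks whp. ∎

There are Morse densities with a simple mode and with two basins meeting at positive density. Theorems 15, 16 and 17 therefore give the thresholds.

**Corollary 18.** *Let $\varepsilon\to0$ and $\tau\varepsilon\to0$.*

1. *For $d\ge1$ and bounded $\tau$, Graph Max Shift is consistent for every Morse density if and only if $n\varepsilon^{d+4}\to\infty$.*
2. *For $d\ge2$, it is consistent for every Morse density if and only if (A) and (B) hold.*

*The same equivalences hold for any single density with a simple mode, provided, in (2), that the closures of two basins meet at positive density.*

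## 5. Conclusions

We determined when Graph Max Shift recovers the modal clustering of a random geometric graph. Without merging, a small radius can fragment the basins, but it does not mix them. Fragmentation disappears exactly when $\varepsilon\gg n^{-1/(d+4)}$, so neither the exponent $2d$ nor the logarithm in the earlier condition is needed.

Merging helps only if the number of hops grows. For $d\ge2$, it lowers the threshold to $\varepsilon\gg(\log n/n)^{1/(d+2)}$, and no further. The choice $\tau=\lceil\varepsilon^{-1/d}\rceil$ does not depend on the density and satisfies (B) whenever (A) holds, so it attains this threshold.

Our results do not characterise consistency for unbounded $\tau$ on the line, where one gap breaks a chain of sinks. It would also be interesting to find the thresholds for the multi-hop variant proposed in [2], which searches over a larger radius than the one that defines the degrees.

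## References

[1] R. J. Adler, J. E. Taylor. *Random Fields and Geometry.* Springer, 2007.

[2] E. Arias-Castro, E. Coda, W. Qiao. Graph Max Shift: a hill-climbing method for graph clustering. arXiv:2411.18794.

[3] E. Arias-Castro, D. Mason, B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.* 17, 2016.

[4] E. Arias-Castro, W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023.

[5] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.

[6] F. Chazal, L. J. Guibas, S. Y. Oudot, P. Skraba. Persistence-based clustering in Riemannian manifolds. *J. ACM* 60, 2013.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[8] K. Fukunaga, L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.

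[9] G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.

[10] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34, 1976.

[11] W. Koontz, P. Narendra, K. Fukunaga. A graph-theoretic approach to nonparametric cluster analysis. *IEEE Trans. Comput.* 25, 1976.

[12] E. Mammen, J. S. Marron, N. I. Fisher. Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* 91, 1992.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[14] F. Strazzeri, R. J. Sánchez-García. Possibility results for graph clustering: a novel consistency axiom. *Pattern Recognition*, 2022. arXiv:1806.06142.

[15] F. W. Wilson. Smoothing derivatives of functions and applications. *Trans. Amer. Math. Soc.* 139, 1969.

## Appendix A. Gaussian approximation of the degrees

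In this appendix, we prove Lemma 3. The planted points change $W_x$ by $O(N^{-1/2})$, so we ignore them. Part (2) is a union bound over a net, since a ball of radius $N^{-\gamma}/2$ is empty with probability at most $\exp(-cN^{1-d\gamma})$.

For the other parts, put

$$
h(u)=\sqrt{f(\varepsilon(x+u))/f(\varepsilon x)},\qquad\widetilde W(z)=\xi(h\mathbf 1_{B(z,1)}).
$$

If a Borel set is left out of the counts, set $h=0$ on it. The field $\widetilde W$ has bounded variance, and $\mathbb E|\widetilde W(z)-\widetilde W(z')|^2\le C|z-z'|$. By the Dudley and Borell inequalities, its supremum has a sub-Gaussian tail, and it satisfies the continuity bound of Section 1.3. We couple $W_x$ with $\widetilde W$ in three steps.

(**Small cubes**) Cover $B(0,R+1)$ by disjoint cubes $D$ of side $s=N^{-1/(4d+4)}$. By the Komlós–Major–Tusnády theorem [10], a Poisson variable $\Pi$ of mean $\mu$ can be coupled with a standard normal $Z$ so that

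$$
\mathbb P\{|\Pi-\mu-\sqrt\mu\,Z|>C\log(2+\mu)+t\}\le Ce^{-ct}.
$$

Use this independently in each cube, with $\sqrt\mu\,Z=\sigma(x)\,\xi(h\mathbf 1_D)$ and $t=1/s$. Except with probability $e^{-N^c}$, the normalised errors add up to at most $Cs^{-d-1}N^{-1/2}=CN^{-1/4}$ over any union of cubes.

(**Balls centred on a net**) Let $z$ range over a net of mesh $1/N$ in $B(0,R)$. The ball $B(z,1)$ differs from the union of the cubes inside it by a set of volume $O(s)$. By Bernstein's inequality, the normalised centred count of this set exceeds $s^{1/4}$ in absolute value with probability at most $2\exp(-cs^{-1/2})$. The same bound holds for its Gaussian counterpart. A union bound covers the $O(N^d)$ points of the net.

(**All balls**) Moving $z$ to the nearest net point changes the count by at most the number of points in a shell of volume $O(1/N)$. Except with probability $e^{-N^c}$, all these shells contain at most $N^{1/4}$ points. The mean changes by $O(1)$, and $\widetilde W$ changes by at most $CN^{-1/3}$.

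Altogether, $\sup|W_x-\widetilde W|\le N^{-c}$ except with probability $e^{-N^c}$. This gives part (1).

For part (3), a bounded $\kappa$ means $\varepsilon\le CN^{-1/4}$, so $|h-1|\le CN^{-1/4}$ on $B(0,R+1)$. The Dudley and Borell inequalities then give $\sup|\widetilde W-W|\le N^{-1/8}$, except with probability $\exp(-cN^{1/4})$. Choosing $\gamma$ small enough completes the proof. ∎
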